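\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DAL}{\ensuremath{\mathsf{DAL}}}
\newcommand{\perm}{\mathsf{P}}
\newcommand{\forb}{\mathsf{F}}
\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\hto}{\Rightarrow}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cl}{\mathrm{cl}}

\title{Deontic Action Logics with Composition and Iteration:\\
The Role of the Disjunction Property}
\author{Claude}
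\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Areces, Cassano, Castro, and Fervari replaced the Boolean algebra of actions in Segerberg's deontic action logic by a Heyting algebra, and asked how permission and prohibition behave when actions can be composed and iterated. We combine the two ideas. For an intermediate logic $L$, we consider Kleene algebras without a unit whose order is a Heyting algebra validating $L$. We prove that their equational theory is decidable if and only if $L$ is decidable and has the disjunction property. Moreover, the finitary induction axioms prove all equations of the continuous algebras if and only if $L$ has the disjunction property, and the finite model property holds if and only if $L$ has both it and the disjunction property. The three characterizations extend to \emph{tame} deontic formulas, with the corresponding conditions on the logic of formulas. Such formulas have arbitrary conclusions, and may assume that actions are permitted, forbidden, or impossible, provided these actions contain no implication under a composition or an iteration (and no implication at all where goal or process laws apply to them). Decidability is lost for every $L$ if tameness is dropped, and already for intuitionistic logic if a unit is added.
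\end{abstract}

\section{Introduction}\label{sec:intro}

Norms often regulate courses of action: they say what may be done after what, what may be repeated, and what one has to refrain from. The deontic action logic \DAL\ of Segerberg~\cite{Segerberg} accounts for refraining, choice, and joint execution, since its actions form a Boolean algebra. It has no account of sequences. Sequences entered deontic logic through dynamic logic~\cite{Meyer,Meyden}, and how to reconcile them with action negation has been a recurring question in that tradition~\cite{Broersen,PS}.

The difficulty is already algebraic. Boolean algebras with an associative operator have an undecidable equational theory~\cite{Kurucz,Knudstorp}, and so do algebras of languages with complement~\cite{Nakamura}. Heyting algebras with a residuated associative operator have recently turned out to be undecidable too~\cite{GJKR}. The closest positive results give up negation. For Kleene algebras with meet and without a unit, Brunet and Pous~\cite{BP} proved that the relational equations are decidable, and Doumane and Pous~\cite{DP} proved that the finitary axioms are complete. The general theory of continuous algebras with hypotheses in~\cite{MPW} requires continuous operations, and thus does not apply to negation either.

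\begin{example}\label{ex:intro}
A code for truck drivers permits any alternation of driving and resting, and forbids driving after drinking. It can be upheld only if it is impossible to drink while resting and then drive:
\[
\perm((\mathsf{drive}\sqcup\mathsf{rest})^+)\land\forb(\mathsf{drink}\cdot\mathsf{drive}^+)
\;\to\;(\mathsf{rest}\sqcap\mathsf{drink})\cdot\mathsf{drive}=0 .
\]
Obligations bring in negation. That one has to check the brakes and then drive is expressed by $\forb(\overline{\mathsf{check}\cdot\mathsf{drive}})$.
\end{example}

\noindent\textbf{Proposal.}
Areces, Cassano, Castro, and Fervari~\cite{ACCF} present \DAL\ by means of an algebra of actions and an algebra of formulas, each of which can be replaced separately. They introduce Heyting algebras of actions, on the grounds that performing an action requires a plan that realizes it. In their final remarks they propose Kleene algebras of actions, recall Broersen's distinction between goal norms and process norms~\cite{Broersen}, and leave the resulting logics for future work. We put the two proposals together, and make the logic of actions a parameter ranging over all intermediate logics. We then ask which logics of actions can support composition and iteration.

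\medskip\noindent\textbf{Contributions.}
The answer is: exactly those with the \emph{disjunction property}. We work with iteration one or more times and without a unit for composition, as in~\cite{DP}. Theorem~\ref{thm:main} shows that decidability and the finite model property pass from an intermediate logic $L$ to the equational theory of Kleene algebras over $L$ if $L$ has the disjunction property, and that both fail otherwise. The same property characterizes the completeness of the induction axioms for continuous algebras. The theorem extends to the tame deontic formulas of Definition~\ref{def:tame}, with classical, intuitionistic, or any intermediate connectives, and with optional laws for goal and process norms. Thus the constructive view of actions in~\cite{ACCF} has a mathematical justification: in this setting, decidability depends on it. We also show that tameness cannot be dropped for any $L$ (Theorem~\ref{thm:wild}), and that a unit cannot be added for intuitionistic logic (Theorem~\ref{thm:unit}).

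The positive proof uses no proof system or Kripke semantics for $L$. It transports the composition of a finite semiring to a free algebra of $L$. Its starting point is the use of transformation automata in Kapp\'e's proof~\cite{Kappe} of Palka's finite model property for Kleene algebra~\cite{Palka}.

\medskip\noindent\textbf{Structure of the Paper.}
Section~\ref{sec:logic} defines the logics and states the main theorem. Section~\ref{sec:positive} proves that the disjunction property is sufficient. Section~\ref{sec:negative} proves that it is necessary, and examines the two restrictions. Section~\ref{sec:final} concludes.

\section{Deontic Action Logic with Composition and Iteration}\label{sec:logic}

An \emph{intermediate logic} is a set of propositional formulas that lies between intuitionistic and classical logic and is closed under substitution and modus ponens. An \emph{$L$-algebra} is a Heyting algebra validating $L$. The logic $L$ has the \emph{disjunction property} (DP) if $\varphi\lor\psi\in L$ implies $\varphi\in L$ or $\psi\in L$. It has the \emph{finite model property} (FMP) if each formula outside $L$ fails in a finite $L$-algebra. See~\cite{CZ} for background. We fix two intermediate logics: $L$ for actions, and $J$ for formulas.

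\paragraph{Language.}
Actions and formulas are generated from basic actions $\mathsf a_i$ and proposition symbols $p_i$ by
\begin{align*}
\alpha,\beta&::=\mathsf a_i\mid 0\mid 1\mid\alpha\sqcup\beta\mid\alpha\sqcap\beta\mid\alpha\hto\beta\mid\alpha\cdot\beta\mid\alpha^+,\\
\varphi,\psi&::=p_i\mid\alpha=\beta\mid\perm(\alpha)\mid\forb(\alpha)\mid\bot\mid\top\mid\varphi\lor\psi\mid\varphi\land\psi\mid\varphi\to\psi.
\end{align*}
As in~\cite{ACCF}, $1$ is the universal action, that is, the top element. It is not a unit for composition. We write $\alpha\beta$ for $\alpha\cdot\beta$, $\bar\alpha$ for $\alpha\hto0$, $\alpha\Leftrightarrow\beta$ for $(\alpha\hto\beta)\sqcap(\beta\hto\alpha)$, and $\alpha\le\beta$ for $\alpha\sqcup\beta=\beta$. We also put
\[
\langle\alpha\rangle=\alpha\sqcup1\alpha\sqcup\alpha1\sqcup1\alpha1 .
\]
Formulas of the first four kinds are \emph{atoms}, and $\lnot\varphi$ stands for $\varphi\to\bot$. An action is \emph{positive} if it does not contain $\hto$. It is \emph{flat} if no $\hto$ occurs in the scope of a composition or an iteration. For instance, $\overline{\mathsf a\mathsf b^+}$ is flat, and $\mathsf a\bar{\mathsf b}$ is not.

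\paragraph{Algebras of actions.}

\begin{definition}
A \emph{Kleene semiring} is a join-semilattice with a least element $0$ and with operations $\cdot$ and $^+$ such that:
\begin{enumerate}[label=K\arabic*.,itemsep=0pt]
\item $\cdot$ is associative, distributes over $\sqcup$ on both sides, and $0a=a0=0$;
\item $a^+=a\sqcup aa^+=a\sqcup a^+a$;
\item $ab\le b$ implies $a^+b\le b$, and $ba\le b$ implies $ba^+\le b$.
\end{enumerate}
An \emph{$L$-Kleene algebra} is an $L$-algebra with operations $\cdot$ and $^+$ satisfying K1--K3. For classical $L$ we speak of \emph{Boolean Kleene algebras}. An algebra is \emph{continuous} if $ba^+c=\sup_{n\ge1}ba^nc$ for all $a,b,c$, where $b$ and $c$ may be omitted. It is \emph{bounded} if there is an $n$ such that $a^+=a\sqcup\dots\sqcup a^n$ for all $a$.
\end{definition}

By K2 and K3, finite algebras are bounded, and by K1, bounded algebras are continuous. In continuous algebras, $a^+$ has its intended meaning: do $a$ one or more times.

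\paragraph{Axiomatization.}
The logic $\DAL^+(L,J)$ has modus ponens as its only rule. Its axioms are all instances of: the formulas of $J$; the equations valid in $L$-algebras; K1 and K2; the two implications in K3; and
\begin{itemize}[itemsep=0pt,leftmargin=3em]
\item[E1.] $\alpha=\alpha$;
\item[E2.] $(\alpha=\beta\land\chi)\to\chi'$, where $\chi$ is an atom and $\chi'$ has $\beta$ in place of some occurrences of $\alpha$;
\item[D1.] $\perm(\alpha\sqcup\beta)\leftrightarrow\perm(\alpha)\land\perm(\beta)$;
\item[D2.] $\forb(\alpha\sqcup\beta)\leftrightarrow\forb(\alpha)\land\forb(\beta)$;
\item[D3.] $\perm(\alpha)\land\forb(\alpha)\leftrightarrow\alpha=0$.
\end{itemize}
In addition, for each $\nabla\in\{\perm,\forb\}$ we may adopt any of the following \emph{norm laws}:
\begin{itemize}[itemsep=0pt,leftmargin=3em]
\item[G.] $\nabla(\beta)\to\nabla(\alpha\beta)$ \hfill (goal: the last action counts);
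\item[S.] $\nabla(\alpha)\to\nabla(\alpha\beta)$ \hfill (the status survives continuation);
\item[C.] $\nabla(\alpha)\land\nabla(\beta)\to\nabla(\alpha\beta)$ and $\nabla(\alpha)\to\nabla(\alpha^+)$ \hfill (process: all actions count).
\end{itemize}
We fix an arbitrary, possibly empty, choice of norm laws. Laws leading from a composition to its factors would be trivializing, because $\nabla(\alpha0)$ and $\nabla(0\alpha)$ are theorems.

\paragraph{Semantics.}
A \emph{deontic action algebra} consists of an $L$-Kleene algebra $\alg A$, a $J$-algebra $\alg G$, and maps $\mathsf E:A^2\to G$ and $\perm,\forb:A\to G$ interpreting equality, permission, and prohibition, such that all axioms have value $\top$ under all interpretations. This adapts the definition of~\cite{ACCF}; we ask directly for the validity of the axioms, so soundness is immediate. We call the algebra continuous or bounded if $\alg A$ is.

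A \emph{model} consists of an $L$-Kleene algebra, two lattice ideals $P$ and $F$ closed under the chosen norm laws with $P\cap F=\{0\}$, an interpretation of the actions, and truth values for the proposition symbols. This is an interpreted deontic action algebra with $\alg G=\alg 2$ in which $\mathsf E$ is true equality. The choice $P=F=\{0\}$ is always available.

\begin{definition}\label{def:tame}
A \emph{hypothesis} is an atom of one of the following forms: a proposition symbol; $\alpha=0$ with $\alpha$ flat; $\nabla(\alpha)$ with $\alpha$ positive; or $\nabla(\alpha)$ with $\alpha$ flat, if no norm law is adopted for $\nabla$. An occurrence of an atom is \emph{negative} if it lies in the antecedents of an odd number of implications $\to$. A formula is \emph{tame} if every atom with a negative occurrence in it is a hypothesis.
\end{definition}

Every equation is tame, and so is every implication from a conjunction of hypotheses to an arbitrary atom, such as the one in Example~\ref{ex:intro}. So is every formula without $=$ and $\hto$. If no norm laws are adopted, all equality-free formulas in the languages of~\cite{Segerberg,ACCF} are tame.

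\begin{theorem}\label{thm:main}
For all intermediate logics $L$ and $J$, and every choice of norm laws:
\begin{enumerate}[itemsep=0pt]
\item The set of tame theorems of $\DAL^+(L,J)$ is decidable iff $L$ has the DP and both $L$ and $J$ are decidable.
\item The logic proves all tame formulas valid in the continuous deontic action algebras iff $L$ has the DP.
\item The logic proves all tame formulas valid in the finite deontic action algebras iff $L$ has the DP and both $L$ and $J$ have the FMP.
\end{enumerate}
The same three equivalences, with the conditions on $J$ omitted, hold for the equational theory of $L$-Kleene algebras.
\end{theorem}

Thus the equational theory is decidable and has the FMP when $L$ is intuitionistic logic or Kreisel--Putnam logic. It is undecidable when $L$ is G\"odel--Dummett logic, the logic of the weak excluded middle, or the logic of any finite nontrivial Heyting algebra. For these properties of $L$, see~\cite{CZ}.

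\section{Decidability via Algebra}\label{sec:positive}

\subsection{Basic Tools (and a Plan of the Proof)}

Deontic reasoning from hypotheses will reduce to reasoning from one assumption $\zeta=0$, saying that nothing is both permitted and forbidden. In Kleene algebra such assumptions can be eliminated~\cite{Cohen}. Here they need more care, as Theorem~\ref{thm:wild} will show. Our central result is the following.

\begin{theorem}\label{thm:actions}
Let $L$ have the DP, and let $\zeta$ be flat. If $\zeta=0\to\alpha=\beta$ fails in some $L$-Kleene algebra, then it fails in a bounded one, and in a finite one if $L$ has the FMP. The validity of such implications is decidable with an oracle for $L$.
\end{theorem}

We first define finite certificates of failure. We then extract a finite semigroup from an arbitrary countermodel, and use it to build a certificate. Finally, we pass from actions to norms. We need three tools.

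The first is Kozen's theorem~\cite{Kozen}: in a Kleene algebra, regular expressions that denote the same language have the same value. Moreover, square matrices over a Kleene algebra form a Kleene algebra, in which the entries of $C^*$ are given by the usual regular expressions for paths. In particular, $C\lambda\le\lambda$ implies $C^*\lambda\le\lambda$ for a column vector $\lambda$.

To apply this to a Kleene semiring $\alg A$, we adjoin a unit $\varepsilon$. The semiring $\alg A^\varepsilon$ has the elements $a$ and the formal joins $\varepsilon\sqcup a$, for $a\in A$, and we put $a^*=(\varepsilon\sqcup a)^*=\varepsilon\sqcup a^+$. This is a Kleene algebra. Up to symmetry, the only instance of induction not contained in K3 says that $a\sqcup ab\le b$ implies $a^+\le b$. It holds because then $a^+=a\sqcup a^+a\le b\sqcup a^+b=b$.

The second tool moves composition from one algebra to another. Preservation of finite joins always includes preservation of $0$.

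\begin{lemma}\label{lem:transfer}
Let $\alg H$ be an $L$-algebra and $\alg K$ a Kleene semiring. Let $\tau:H\to K$ and $g:K\to H$ preserve finite joins, with $\tau g=\mathrm{id}$. Then the operations
\[
uv=g(\tau(u)\tau(v)),\qquad u^+=u\sqcup g(\tau(u)\tau(u)^+)
\]
make $\alg H$ an $L$-Kleene algebra, and $\tau$ preserves them. If $\alg K$ is finite, this algebra is bounded.
\end{lemma}

\begin{proof}
Write $k=\tau(u)$ and $l=\tau(v)$. Then $\tau(uv)=kl$ and $\tau(u^+)=k\sqcup kk^+=k^+$. Hence both $(uv)w$ and $u(vw)$ equal $g(kl\tau(w))$, and the rest of K1 follows from the preservation of joins. K2 holds because $uu^+=g(kk^+)=g(k^+k)=u^+u$. If $uv\le v$, then $kl\le l$, so $k^+l\le l$ and $k^+l=kl\sqcup kk^+l=kl$. Thus $u^+v=uv\le v$. The other half of K3 is symmetric. The last claim follows from $u^n=g(k^n)$ for $n\ge2$.
\end{proof}

The third tool concerns free algebras. Its second part is the only place where this section uses the DP. The substitution in its proof is due to Prucnal~\cite{Prucnal}, and the primeness claim is a case of a theorem of Minari and Wro\'nski~\cite{MW}.

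\begin{lemma}\label{lem:free}
Let $\alg F$ be a free $L$-algebra, and let $\gamma$ be one of its free generators.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $c_1,\dots,c_k$ be finite joins of generators, and let $I$ be the set of those $i$ for which $\gamma$ occurs in $c_i$. Let $u$ be obtained by Heyting operations from the $c_i$ and from generators other than $\gamma$. If $\gamma\le u$, then $\bigwedge_{i\in I}c_i\le u$.
\item Let $L$ have the DP, let $z\in F$, and suppose that $e=\bar z\sqcap\gamma$ is not $0$. Then $\up e$ is a prime filter, and $\gamma$ is the only generator in it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u'$ be obtained like $u$, with $1$ in place of $c_i$ for each $i\in I$. The endomorphism that sends $\gamma$ to $1$ and fixes the other generators sends $u$ to $u'$. Hence $u'=1$. But $u$ and $u'$ are congruent modulo the filter generated by $\bigwedge_{i\in I}c_i$.

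(b) Every nonzero element of a Heyting algebra is sent to $1$ by some homomorphism to $\alg2$. Choose $v:\alg F\to\alg2$ with $v(e)=1$. Define an endomorphism $\sigma$ on generators by $\sigma(x)=e\hto x$ if $v(x)=1$, and $\sigma(x)=e\sqcap x$ otherwise. Then $\sigma(u)$ is congruent to $u$ modulo $\up e$ for every $u$, and $\sigma(\gamma)=1$. For any $w:\alg F\to\alg2$, we have $w\sigma=w$ if $w(e)=1$, and $w\sigma=v$ otherwise. In both cases $w\sigma(z)=0$. So $\sigma(z)=0$ and $\sigma(e)=1$. It follows that $e\le u$ iff $\sigma(u)=1$, and the DP shows that $\up e$ is prime.

As $L$ has the DP, it is not classical logic, so the chain $0<\frac12<1$ is an $L$-algebra. Map $\gamma$ to $1$, the other generators $x$ with $v(x)=1$ to $\frac12$, and the remaining ones to $0$. Identifying $\frac12$ with $1$ turns this homomorphism into $v$. So it sends $z$ to $0$ and $e$ to $1$, and it sends no generator other than $\gamma$ to $1$.
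\end{proof}

\subsection{Certificates}

Fix $\zeta$, $\alpha$, and $\beta$, with $\zeta$ flat. It is convenient to treat $a^\oplus=aa^+$ as a primitive operation and to rewrite each subterm $t^+$ as $t\sqcup t^\oplus$. We also replace $\zeta$ by $\zeta\sqcup0$. This preserves values and flatness. Let $\Sigma$ be the set of subterms of
\[
\alpha,\quad\beta,\quad\zeta\cdot1,\quad(1\cdot\zeta)\cdot1 .
\]
A term is \emph{sequential} if its outermost operation is $\cdot$ or $^\oplus$. We write $C(t)$ for the set of terms with an outermost sequential occurrence in $t$. So $t$ is built by Heyting operations from basic actions and members of $C(t)$. The term $\zeta$ is not sequential, and all members of $C(\zeta)$ are positive.

Let $M$ be a finite partially ordered semigroup with monotone multiplication, and let $N\subseteq M$ be upward closed with $MN\cup NM\subseteq N$. The upward closed subsets of $M$ containing $N$ form a finite Kleene semiring $\alg K=\alg K(M,N)$. Its join is union, its zero is $N$, its product is
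\[
X*Y=\up(XY)\cup N,
\]
and $X^+$ is the union of the powers of $X$. Let $\alg F$ be the free $L$-algebra on the basic actions in $\Sigma$ and on new generators $\gamma_m$, for $m\in M\setminus N$. The map
\[
g:K\to F,\qquad g(X)=\bigsqcup\{\gamma_m: m\in X\setminus N\}
\]
preserves finite joins. Given sets $Y_t\in K$ for $t\in\Sigma$, we define $t^\flat\in F$ as follows. The map $\flat$ fixes basic actions and commutes with the Heyting operations. For sequential $t$ we put $t^\flat=g(Z_t)$, where
\[
Z_{r\cdot s}=Y_r*Y_s,\qquad Z_{r^\oplus}=Y_r^\oplus=Y_r*Y_r^+ .
\]
Let $\theta=\zeta^\flat\hto0$. The \emph{listed pairs} are $(t^\flat,Y_t)$ for $t\in\Sigma$, and $(g(X),X)$ for $X\in K$. For $m\in M\setminus N$, let $n_m$ be the join of all $u$ such that some pair $(u,X)$ with $m\notin X$ is listed.

\begin{definition}
The data $M$, $N$, $(Y_t)_{t\in\Sigma}$ form a \emph{certificate} if:
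\begin{enumerate}[label=C\arabic*.,itemsep=0pt]
\item $\theta\not\le\alpha^\flat\Leftrightarrow\beta^\flat$;
\item $\theta\not\le u\hto n_m$ whenever $(u,X)$ is listed and $m\in X\setminus N$.
\end{enumerate}
\end{definition}

These conditions say that finitely many formulas, computable from the data, do not belong to $L$.

\begin{proposition}\label{prop:sound}
If there is a certificate, then $\zeta=0\to\alpha=\beta$ fails in a bounded $L$-Kleene algebra. If $L$ has the FMP, it fails in a finite one.
\end{proposition}

\begin{proof}
Choose a quotient map $f:\alg F\to\alg H$ that sends $\theta$ to $1$, but none of the right-hand sides in C1 and C2. The quotient by $\up\theta$ will do. If $L$ has the FMP, we first pass to a finite quotient in which C1 and C2 still hold, and so obtain a finite $\alg H$. Define
\[
\tau(v)=N\cup\{m\in M\setminus N: v\not\le f(n_m)\}\qquad(v\in H).
\]
For $m\le m'$ outside $N$ we have $n_{m'}\le n_m$. Hence $\tau(v)\in K$. Clearly $\tau$ preserves finite joins. By C2 and the definition of $n_m$, we have $\tau(f(u))=X$ for each listed pair $(u,X)$. In particular, $\tau fg=\mathrm{id}$, and Lemma~\ref{lem:transfer} makes $\alg H$ a bounded $L$-Kleene algebra.

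Interpret each basic action $\mathsf a\in\Sigma$ by $f(\mathsf a)$. Since $\tau(f(t^\flat))=Y_t$, induction shows that each $t\in\Sigma$ has the value $f(t^\flat)$. So $\zeta$ has the value $0$, while $\alpha$ and $\beta$ have different values.
\end{proof}

\subsection{The Finite Semigroup of a Countermodel}

Let $\alg A$ be any $L$-Kleene algebra, with an interpretation $h$ such that $h(\zeta)=0$ and $h(\alpha)\ne h(\beta)$. We order $\Sigma$ by putting the positive terms first, by increasing size, followed by the remaining terms, again by increasing size. Recursions and inductions on $\Sigma$ follow this order. For non-sequential $t$, put
\[
C'(t)=\begin{cases}C(t)&\text{if $t$ is positive,}\\ C(t)\cup C(\zeta)&\text{otherwise.}\end{cases}
\]
As $\zeta$ is flat, all members of $C'(t)$ precede $t$. Note that $C'(\zeta)=C(\zeta)$.

We define finite sets $D_t\subseteq A$, each containing $1$. Like the partial derivatives of~\cite{Antimirov}, they record what may remain to be done in an execution of $t$:
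\begin{align*}
D_{r\cdot s}&=\{d\,h(s):d\in D_r\}\cup\{h(s)\}\cup D_s,\\
D_{r^\oplus}&=\{d\,h(r)^+:d\in D_r\}\cup\{h(r)^+\}\cup D_r,\\
D_t&=\Bigl\{\bigwedge_{c\in C'(t)}d_c: d_c\in D_c\Bigr\}\qquad\text{for non-sequential }t.
\end{align*}
For each $t\in\Sigma$ take a block of states, with labels $\lambda(q)\in A^\varepsilon$: an initial state $i_t$ labelled $h(t)$, a final state $f_t$ labelled $\varepsilon$, and one further state labelled $d$ for each $d\in D_t$. Let $Q$ be the disjoint union of the blocks. A pair $(q,q')$ is \emph{allowed} if both states lie in one block, $q$ is not final, and $q'$ is not initial. The allowed pairs form a transitive relation.

\begin{definition}
The \emph{profile} of $x\in A$ is the relation
\[
R(x)=\{(q,q')\text{ allowed}: x\,\lambda(q')\le\lambda(q)\}.
\]
Let $M$ be the semigroup generated by the profiles under composition of relations, ordered by inclusion. Put $X_t=\{m\in M:(i_t,f_t)\in m\}$, and let $N$ be the upward closure of the semigroup ideal generated by $X_\zeta$.
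\end{definition}

The size of $Q$, and hence of $M$, has a bound that is computable from $\Sigma$ and independent of $\alg A$. Each $X_t$ is upward closed. Also, $x\le y$ implies $R(x)\supseteq R(y)$, and $R(xy)\supseteq R(x)R(y)$. Finally, $R(x_1)\cdots R(x_n)\in X_t$ iff there is a \emph{$t$-chain} for $x_1,\dots,x_n$, that is, a sequence $d_0,\dots,d_n$ with
\[
d_0\le h(t),\qquad d_1,\dots,d_{n-1}\in D_t,\qquad d_n=\varepsilon,\qquad x_id_i\le d_{i-1}\quad(1\le i\le n).
\]

\begin{lemma}\label{lem:profiles}
The following hold for terms in $\Sigma$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $R(x)\in X_t$ iff $x\le h(t)$.
\item $X_rX_s\subseteq X_{r\cdot s}$, and $X_r^{\,k}\subseteq X_{r^\oplus}$ for $k\ge2$.
\item If $t$ is non-sequential, $I\subseteq C'(t)$, and $\bigwedge_{c\in I}h(c)\le h(t)$, then $\bigcap_{c\in I}X_c\subseteq X_t$. An empty intersection is read as $M$.
\item $R(x)\in N$ iff $x=0$.
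\end{enumerate}
\end{lemma}

\begin{proof}
(a) is the case $n=1$ of the description by chains.

(b) Multiply an $r$-chain on the right by $h(s)$. It then ends in $h(s)$, which can serve as the first member of an $s$-chain. Together they form an $(r\cdot s)$-chain. For $r^\oplus$, multiply each of the first $k-1$ chains by $h(r)^+$, and join the $k$ chains at $h(r)^+$. This is possible because $h(r)h(r)^+\le h(r)^+$ and $h(r)\le h(r)^+$. The result starts below $h(r)h(r)^+=h(r^\oplus)$.

(c) Write a member of the intersection as $R(x_1)\cdots R(x_n)$, and take a $c$-chain $d^c_0,\dots,d^c_n$ for each $c\in I$. For $i<n$ let $d_i=\bigwedge_{c\in I}d_i^c$, and let $d_n=\varepsilon$. Since each $D_c$ contains $1$ and composition is monotone, this is a $t$-chain.

(d) By (c), $X_1=M$. By (b), $N\subseteq X_\zeta\cup X_{1\cdot\zeta}\cup X_{\zeta\cdot1}\cup X_{(1\cdot\zeta)\cdot1}$. All four terms have the value $0$, and $X_\zeta\subseteq N$. Now apply (a).
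\end{proof}

Form $\alg K=\alg K(M,N)$. Say that $X\in K$ \emph{covers} $a\in A$ if $a$ is a finite join of elements whose profiles lie in $X$. The set $M$ covers $a$. If $X$ and $Y$ cover $a$, then so does $X\cap Y$: take the pairwise meets of the two decompositions. Hence there is a least cover $\tau_0(a)\in K$.

\begin{lemma}\label{lem:cover}
The map $\tau_0$ preserves finite joins. Moreover, $\tau_0(h(t))\subseteq X_t\cup N$ for $t\in\Sigma$, and
\[
\tau_0(ab)\subseteq\tau_0(a)*\tau_0(b),\qquad\tau_0(a^\oplus)\subseteq\tau_0(a)^\oplus .
\]
\end{lemma}

\begin{proof}
A cover of $a$ covers each $b\le a$, by taking meets with $b$. The union of covers of $a$ and $b$ covers $a\sqcup b$, and $N$ covers $0$. So $\tau_0$ preserves finite joins. The next two claims follow from Lemma~\ref{lem:profiles}(a), and from K1 with $R(xy)\supseteq R(x)R(y)$.

For the last claim, write $a=x_1\sqcup\dots\sqcup x_k$ with $R(x_i)\in\tau_0(a)$. For $m\in M$, let $\mathcal L_m$ be the regular language of the words $i_1\dots i_n$ with $n\ge2$ and $R(x_{i_1})\cdots R(x_{i_n})=m$. Consider only the $m$ for which $\mathcal L_m$ is nonempty; they belong to $\tau_0(a)^\oplus$. Let $z_m$ be the value in $\alg A^\varepsilon$ of a regular expression for $\mathcal L_m$ under $i\mapsto x_i$. By Kozen's theorem, the join of the $z_m$ is $aaa^*=a^\oplus$. In particular, $z_m\in A$. It remains to show that $R(z_m)\supseteq m$.

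Let $C$ be the $Q\times Q$ matrix with $C_{qq'}=\bigsqcup\{x_i:(q,q')\in R(x_i)\}$. Then $C\lambda\le\lambda$, so $C^*\lambda\le\lambda$. If $(q,q')\in m$, every word in $\mathcal L_m$ labels a path from $q$ to $q'$. Kozen's theorem gives $z_m\le C^*_{qq'}$, and therefore $z_m\lambda(q')\le\lambda(q)$.
\end{proof}

\subsection{From Countermodels to Certificates}

\begin{proposition}\label{prop:complete}
If $L$ has the DP, there are sets $Y_t$ that form a certificate together with $M$ and $N$.
\end{proposition}

\begin{proof}
Let $\alg F$ and $g$ be associated with $M$ and $N$ as before. We proceed in four steps.

\medskip\noindent\emph{1. A homomorphism back to $\alg A$.}
For each $t\in\Sigma$, fix a decomposition of $h(t)$ as a finite join of elements with profiles in $\tau_0(h(t))$. Let $y_m$ be the join of all elements of profile $m$ used in these decompositions. Define a Heyting homomorphism $\pi:\alg F\to\alg A$ by $\pi(\mathsf a)=h(\mathsf a)$ and $\pi(\gamma_m)=y_m$. For $Z\in K$ we have
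\begin{equation}\label{eq:sandwich}
\tau_0(h(t))\subseteq Z\subseteq X_t\cup N\quad\text{implies}\quad\pi g(Z)=h(t).
\end{equation}
Indeed, the first inclusion and Lemma~\ref{lem:profiles}(d) give $h(t)\le\pi g(Z)$. The second and Lemma~\ref{lem:profiles}(a) give the converse. Note also that $Z$ always covers $\pi g(Z)$, so
\begin{equation}\label{eq:retract}
\tau_0(\pi g(Z))\subseteq Z .
\end{equation}

\medskip\noindent\emph{2. The sets $Y_t$.}
By recursion on $\Sigma$, define
\[
Y_t=\tau_0(h(t))\cup\up\{m\in M\setminus N: e_{t,m}\le t^\flat\},\qquad
e_{t,m}=\begin{cases}\gamma_m&\text{if $t$ is positive,}\\ \theta\sqcap\gamma_m&\text{otherwise.}\end{cases}
\]
This is not circular. The element $t^\flat$ depends only on the $Y_s$ for proper subterms $s$ of $t$, and $\theta$ depends only on the $Y_s$ for positive $s$.

\medskip\noindent\emph{3. The invariant.}
We prove by induction on $t\in\Sigma$ that
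\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $Z_t\subseteq X_t\cup N$, if $t$ is sequential;
\item $\pi(t^\flat)=h(t)$;
\item $Y_t\subseteq X_t\cup N$.
\end{enumerate}
We first observe that (i) and (ii), for positive terms, imply
\begin{enumerate}[label=(\roman*),start=4]
\item $\pi(\theta)=1$, and for each $m\in M\setminus N$ the filter $U_m=\up(\theta\sqcap\gamma_m)$ is prime and contains no generator other than $\gamma_m$.
\end{enumerate}
By (ii) for the members of $C(\zeta)$, we have $\pi(\zeta^\flat)=h(\zeta)=0$, so $\pi(\theta)=1$. Suppose that $\theta\sqcap\gamma_m=0$, that is, $\gamma_m\le\bar\theta$. Let $I=\{c\in C(\zeta):m\in Z_c\}$. Lemma~\ref{lem:free}(a) gives $\bigwedge_{c\in I}c^\flat\le\bar\theta$. Applying $\pi$, we get $\bigwedge_{c\in I}h(c)=0=h(\zeta)$. By (i), $m\in X_c$ for all $c\in I$. Hence $m\in X_\zeta\subseteq N$ by Lemma~\ref{lem:profiles}(c), a contradiction. So $\theta\sqcap\gamma_m\ne0$, and (iv) follows from Lemma~\ref{lem:free}(b). We may therefore use (iv) when we treat a term that is not positive.

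Let $t$ be sequential. For each immediate subterm $s$ of $t$, we know that $\tau_0(h(s))\subseteq Y_s\subseteq X_s\cup N$. Lemmas~\ref{lem:cover} and~\ref{lem:profiles}(b) give $\tau_0(h(t))\subseteq Z_t\subseteq X_t\cup N$. This proves (i) and, by~\eqref{eq:sandwich}, also (ii). If $e_{t,m}\le g(Z_t)$, then $m\in Z_t$. For positive $t$, this is seen by making only $\gamma_m$ true in $\alg2$; otherwise it follows from (iv). Together with (i) and Lemma~\ref{lem:cover}, this proves (iii).

Let $t$ be non-sequential. Then (ii) holds because $\pi$ is a Heyting homomorphism. For (iii), it suffices to show that $m\in X_t$ whenever $m\notin N$ and $e_{t,m}\le t^\flat$. Put $u=t^\flat$ if $t$ is positive, and $u=\theta\hto t^\flat$ otherwise. Then $\gamma_m\le u$ and $\pi(u)=h(t)$. Also, $u$ is obtained by Heyting operations from basic actions and the elements $c^\flat=g(Z_c)$, for $c\in C'(t)$. Let $I=\{c\in C'(t):m\in Z_c\}$. Lemma~\ref{lem:free}(a) gives $\bigwedge_{c\in I}c^\flat\le u$, and so $\bigwedge_{c\in I}h(c)\le h(t)$. By (i), $m\in X_c$ for all $c\in I$. Lemma~\ref{lem:profiles}(c) now gives $m\in X_t$.

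\medskip\noindent\emph{4. The two conditions.}
C1 holds because $\pi(\theta)=1$ and $\pi(\alpha^\flat)\ne\pi(\beta^\flat)$. For C2, define $\tau:F\to K$ by
\[
\tau(u)=\tau_0(\pi(u))\cup\up\{m\in M\setminus N:u\in U_m\}.
\]
Since the $U_m$ are prime, $\tau$ preserves finite joins. Moreover, $\tau(\theta\sqcap u)=\tau(u)$.

We claim that $\tau(u)=X$ for each listed pair $(u,X)$. For the pairs $(g(X),X)$, this follows from~\eqref{eq:retract} and (iv). For $(t^\flat,Y_t)$ with $t$ not positive, it follows from (ii) and the definition of $Y_t$. If $t$ is positive, $t^\flat$ is a join of meets of generators. By (iv), it belongs to $U_m$ iff one of these meets is $\gamma_m$ or $1$. Hence $t^\flat\in U_m$ iff $\gamma_m\le t^\flat$, and again $\tau(t^\flat)=Y_t$.

By the claim, $m\notin\tau(n_m)$. If $(u,X)$ is listed and $\theta\sqcap u\le n_m$, then $X=\tau(\theta\sqcap u)\subseteq\tau(n_m)$, so $m\notin X$. This is C2.
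\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actions}]
The first claim follows from Propositions~\ref{prop:complete} and~\ref{prop:sound}. They also show that the implication fails iff there is a certificate in which the size of $M$ is within a bound computable from $\Sigma$. There are finitely many candidates, and each is checked by finitely many questions about $L$.
\end{proof}

\subsection{From Actions to Norms}

A \emph{clause} is a formula $\bigwedge\Gamma\to\chi$, where $\Gamma$ is a finite set of atoms and $\chi$ is an atom. Apart from the instances of $J$, each axiom is intuitionistically equivalent to a conjunction of clauses. We call these the \emph{axiom clauses}.

\begin{proposition}\label{prop:clauses}
A clause is a theorem iff it is true in all models. Suppose that $L$ has the DP and that the premises of the clause are hypotheses. Then theoremhood is decidable with an oracle for $L$, and a non-theorem fails in a bounded model, which can be taken finite if $L$ has the FMP.
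\end{proposition}

\begin{proof}
Theorems are true in all models. Conversely, close $\Gamma$ under the axiom clauses. The equations in the closure define a congruence on actions, whose quotient is an $L$-Kleene algebra. The other atoms in the closure define $P$, $F$, and the truth values. In the resulting model, exactly the atoms of the closure are true. So if $\bigwedge\Gamma\to\chi$ is true in it, then $\chi$ is in the closure, and the clause is a theorem.

Define $\cl_\nabla(a)$ according to the norm laws adopted for $\nabla$. It is $a$ if there are none, $a^+$ for C alone, $a\sqcup1a$ for G without S, $a\sqcup a1$ for S without G, and $\langle a\rangle$ for G with S. By K2, an ideal closed under G or S is closed under C. In each case, $\down\cl_\nabla(a)$ is the least ideal that contains $a$ and is closed under the adopted laws.

Let $\Gamma$ consist of proposition symbols and hypotheses $\perm(\alpha_i)$, $\forb(\beta_j)$, $\eta_k=0$. Put
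\[
\mu=\cl_\perm\Bigl(\bigsqcup_i\alpha_i\Bigr),\qquad\nu=\cl_\forb\Bigl(\bigsqcup_j\beta_j\Bigr),\qquad\zeta=(\mu\sqcap\nu)\sqcup\bigsqcup_k\eta_k .
\]
By Definition~\ref{def:tame}, $\zeta$ is flat. In every model of $\Gamma$ we have $h(\mu)\in P$ and $h(\nu)\in F$, and hence $h(\zeta)=0$. Conversely, an interpreted algebra with $h(\zeta)=0$ becomes a model of $\Gamma$ if we take $P=\down h(\mu)$ and $F=\down h(\nu)$, and make true just the proposition symbols in $\Gamma$. Thus $\Gamma$ entails $\alpha=\beta$, $\perm(\alpha)$, or $\forb(\alpha)$ iff $\zeta=0$ entails $\alpha=\beta$, $\alpha\le\mu$, or $\alpha\le\nu$, respectively, in $L$-Kleene algebras. Theorem~\ref{thm:actions} applies to these implications. Finally, $\Gamma$ entails a proposition symbol only if it contains it, as a model on the one-element algebra shows.
\end{proof}

For a tame formula $\varphi$, let $\mathrm{Neg}$ be the set of atoms with a negative occurrence in $\varphi$. Let $\mathrm{Cl}$ be the finite set of theorems $\bigwedge\Gamma\to\chi$ such that $\Gamma\subseteq\mathrm{Neg}$ and $\chi$ is an atom of $\varphi$.

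\begin{proposition}\label{prop:tame}
Let $L$ have the DP, and let $\varphi$ be tame. Then $\varphi$ is a theorem iff $\bigwedge\mathrm{Cl}\to\varphi$ belongs to $J$, with atoms read as propositional variables. If $\varphi$ is not a theorem, it fails in a bounded deontic action algebra, which can be taken finite if $L$ and $J$ have the FMP.
\end{proposition}

\begin{proof}
If the implication belongs to $J$, then $\varphi$ is a theorem. Otherwise, passing to a quotient by a principal filter, we find a $J$-algebra $\alg G$ and a valuation $v$ of the atoms with $v(\bigwedge\mathrm{Cl})=\top$ and $v(\varphi)\ne\top$. We can take $\alg G$ finite if $J$ has the FMP. We construct a deontic action algebra in which $\varphi$ fails.

For each clause $\bigwedge\Gamma\to\chi$ of the above shape that is not a theorem, choose a countermodel by Proposition~\ref{prop:clauses}. This gives finitely many models, with components $\alg A_i$, $P_i$, $F_i$, $h_i$. The product $\alg A=\prod_i\alg A_i$ is bounded, and it is finite if all the $\alg A_i$ are. For a set $B$ of indices, let
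\[
[B]=\bigvee\Bigl\{v\bigl(\textstyle\bigwedge\Gamma\bigr):\Gamma\subseteq\mathrm{Neg},\text{ and each chosen model of $\Gamma$ has its index in }B\Bigr\}.
\]
The map $B\mapsto[B]$ is monotone, and sends the full set to $\top$ because $\Gamma$ may be empty. Taking unions of the sets $\Gamma$ and using distributivity, we get $[B]\land[B']=[B\cap B']$. Define
\[
\mathsf E(a,b)=[\{i:a_i=b_i\}],\qquad\perm(a)=[\{i:a_i\in P_i\}],\qquad\forb(a)=[\{i:a_i\in F_i\}].
\]
The axiom clauses hold in each coordinate under every interpretation, and $[\,\cdot\,]$ preserves finite meets. So this is a deontic action algebra.

Interpret actions by $(h_i)_i$, and each proposition symbol by $[B]$, where $B$ indexes the models in which it is true. By the choice of models, an atom $\chi$ of $\varphi$ receives the value
\[
v'(\chi)=\bigvee\bigl\{v(\textstyle\bigwedge\Gamma):(\bigwedge\Gamma\to\chi)\in\mathrm{Cl}\bigr\}.
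\]
We have $v'(\chi)\le v(\chi)$, since $v(\bigwedge\mathrm{Cl})=\top$. For $\chi\in\mathrm{Neg}$ equality holds, as we may take $\Gamma=\{\chi\}$. The other atoms have no negative occurrence, so $\varphi$ is monotone in them. Therefore $v'(\varphi)\le v(\varphi)<\top$.
\end{proof}

By Proposition~\ref{prop:clauses}, $\mathrm{Cl}$ is computable from $\varphi$ when $L$ is decidable. So Proposition~\ref{prop:tame} proves the three `if' directions of Theorem~\ref{thm:main}. For equations, they are given by Theorem~\ref{thm:actions} with $\zeta=0$.

\section{Other Logics of Actions and Norms}\label{sec:negative}

We now drop, in turn, the disjunction property, tameness, and the absence of a unit. One encoding of computations serves all three cases.

\subsection{Encoding Computations}

We write successive configurations in alternating directions, as in~\cite{Hartmanis}. The idea that finitary axioms suffice to refute some computations, and that this yields undecidability, is taken from Kuznetsov's work on action logic~\cite{Kuznetsov}. Recall that no decidable set of Turing machines contains all machines that reject the empty input and none that accept it.

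Present a machine $T$ as a cellular automaton with a finite alphabet $S$ and a rule $f:S^3\to S$. There are distinct symbols $b,\mathsf{ini},\acc,\rej\in S$, with $f(b,b,b)=b$. Starting from one $\mathsf{ini}$ surrounded by blanks $b$, the symbol $\acc$ eventually appears iff $T$ accepts, and $\rej$ appears iff $T$ rejects.

Let $\Lambda=S\cup S^2$, with $(b,b)$ identified with $b$, and let $\Delta=\Lambda\cup\{\#\}$. Choose $\delta:\Delta^2\to\Lambda$ that treats $\#$ like $b$ and satisfies $\delta(x,y)=(x,y)$ and $\delta((y,z),(x,y))=f(x,y,z)$ for $x,y,z\in S$. The \emph{successor} of a row $c_1\dots c_n\in\Lambda^+$ is
\[
\delta(c_{n-1},c_n)\,\dots\,\delta(c_1,c_2)\,\delta(\#,c_1)\,b .
\]
On a row over $S$ that ends in $b$, taking the successor twice performs one step of the automaton, extends the row by one cell on each side, and again gives a row ending in $b$. Let $r_0=\mathsf{ini}\,b$, let $r_{k+1}$ be the successor of $r_k$, and put
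\[
W=\#r_0\#r_1\#r_2\#\cdots,\qquad w_0=\#r_0\# .
\]
Then $\acc$ occurs in $W$ iff $T$ accepts, and $\rej$ occurs in $W$ iff $T$ rejects.

Let $\Pi=\{x\#y:x,y\in\Lambda^*,\ |x|=|y|\}$. Let $\mathcal B$ be the finite set of the following pairs of words, for $c,d\in\Delta$ and $c'\in\Lambda$:
\[
(cc',d)\text{ with }d\ne\delta(c,c');\qquad(\#,d)\text{ with }d\ne b;\qquad(\#,bd)\text{ with }d\ne\#.
\]
An \emph{error} in a word is an occurrence of $\rej$, or a factor in $u\Pi v$ for some $(u,v)\in\mathcal B$. The first kind of pair detects a wrong letter among the first $n$ letters that follow a row of length $n$ and its separator. The other two kinds check the final $b$ and the next $\#$. None of these patterns occurs in $W$, and the first deviation from $W$ after $w_0$ produces one. Hence a word beginning with $w_0$ has no error iff it is a prefix of $W$ without $\rej$.

Treat the letters of $\Delta$ as basic actions, words as compositions, and the sets $\Lambda$ and $\Delta$ as joins. Define
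\[
\run=w_0\,\Delta^+\,\acc,\qquad\step(x)=\#\sqcup\Lambda x\Lambda,\qquad\err(x)=\rej\sqcup\bigsqcup_{(u,v)\in\mathcal B}uxv,
\]
and let $\Omega_T(x,y)$ be the inequality
\[
\run\le\bigl\langle\err(x)\sqcup(\step(x)\sqcap y)\bigr\rangle .
\]

\begin{lemma}\label{lem:machine}
Interpret the letters in an $L$-Kleene algebra $\alg A$. In (a) and (b), assume either that $T$ rejects, or that $T$ does not accept and $\alg A$ is continuous.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $1j\sqcup j1\le j$, $\step(x)\le x\sqcup j$, and $\err(x)\le j$, then $\run\le j$.
\item If $\Delta^+\le x\sqcup y$, then $\Omega_T(x,y)$ holds.
\item If $T$ accepts, there is an interpreted finite Boolean Kleene algebra with an element $x$ such that $\step(x)\le x$, $\err(x)=0$, and $\run\ne0$. In particular, $\Omega_T(x,\bar x)$ fails in it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction on length, each word in $\Pi$ lies below $x\sqcup j$. So each word with an error lies below $j$. As $T$ does not accept, every word in $w_0\Delta^n\acc$ has an error, and thus $w_0\Delta^n\acc\le j$ for all $n\ge1$. This suffices if $\alg A$ is continuous. If $T$ rejects, there is an $n$ such that every word in $w_0\Delta^n$ has an error. By K2, $\Delta^+=\Delta\sqcup\dots\sqcup\Delta^n\sqcup\Delta^n\Delta^+$, and $w_0\Delta^n\Delta^+\acc\le j1\le j$.

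(b) Let $j$ be the right-hand side of $\Omega_T(x,y)$, and let $x'=x\sqcap\Delta^+$. Then
\[
\step(x')\le\step(x)\sqcap\Delta^+\le x'\sqcup(\step(x)\sqcap y)\le x'\sqcup j .
\]
Apply (a) to $x'$ and $j$.

(c) Let $w=a_1\dots a_n$ be the shortest prefix of $W$ ending in $\acc$. It has no error and belongs to $w_0\Delta^+\acc$. Take all subsets of $\{(i,j):0\le i<j\le n\}$, with relational composition and transitive closure. Interpret a letter $a$ by $\{(i-1,i):a_i=a\}$, and let $x=\{(i,j):a_{i+1}\dots a_j\in\Pi\}$. Then $\step(x)\subseteq x$, $\err(x)=\emptyset$, and $(0,n)\in\run$.
\end{proof}

\subsection{Logics without the Disjunction Property}

A valid disjunction with no valid disjunct forces a choice on each segment of a sequence of actions. We use this choice to mark the segments that belong to $\Pi$.

\begin{theorem}\label{thm:nodp}
Suppose that $L$ lacks the DP. Then every class of $L$-Kleene algebras that contains the bounded ones has an undecidable equational theory. Moreover, some equation holds in all continuous $L$-Kleene algebras, but not in all $L$-Kleene algebras.
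\end{theorem}

\begin{proof}
Fix $\varphi_0,\varphi_1\notin L$ with $\varphi_0\lor\varphi_1\in L$, and read them as actions whose basic actions are not letters of $\Delta$. In the free $L$-algebra $\alg F$ on these basic actions, choose for $c\in\{0,1\}$ a prime filter $U_c$ omitting $\varphi_{1-c}$. It contains $\varphi_c$.

We claim that if $\Omega_T(x,\bar x)$ fails in a Boolean Kleene algebra $\alg B$, then $\Omega_T(\varphi_1,\varphi_0)$ fails in an $L$-Kleene algebra, which is bounded if $\alg B$ is finite. Identify the elements of $\alg B$ with the clopen subsets of its Stone space. Let $\alg H$ be the $L$-algebra of locally constant maps from this space to $\alg F$. Let $g:B\to H$ send a set to its characteristic function, and put
\[
\tau(u)=\{s\in x:u(s)\in U_1\}\cup\{s\notin x:u(s)\in U_0\}.
\]
Then $\tau:H\to B$ is a homomorphism of bounded lattices, and $\tau g=\mathrm{id}$. By Lemma~\ref{lem:transfer}, $\alg H$ is an $L$-Kleene algebra, and $\tau$ preserves all operations except possibly $\hto$. Interpret each letter by the $g$-image of its value in $\alg B$, and each generator of $\alg F$ by the corresponding constant map. Then $\tau(\varphi_1)=x$ and $\tau(\varphi_0)=\bar x$. So $\tau$ maps the two sides of $\Omega_T(\varphi_1,\varphi_0)$ to those of $\Omega_T(x,\bar x)$. This proves the claim.

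Since $\varphi_0\sqcup\varphi_1=1$, Lemma~\ref{lem:machine}(b) shows that $\Omega_T(\varphi_1,\varphi_0)$ holds in all $L$-Kleene algebras if $T$ rejects. If $T$ accepts, it fails in a bounded one, by Lemma~\ref{lem:machine}(c) and the claim. This gives undecidability.

Boolean Kleene algebras have a finite first-order axiomatization. So the set of machines $T$ for which $\Omega_T(x,\bar x)$ is valid in all of them is recursively enumerable. It contains no accepting machine. Since the non-accepting machines are not recursively enumerable, it misses some non-accepting $T$. For this $T$, the inequality $\Omega_T(\varphi_1,\varphi_0)$ fails in some $L$-Kleene algebra by the claim, and holds in all continuous ones by Lemma~\ref{lem:machine}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the `only if' directions remain. Equations are tame. By Proposition~\ref{prop:clauses}, an equation is a theorem iff it holds in all $L$-Kleene algebras. By E1, an equation that holds in an algebra of actions is valid in every deontic action algebra based on it. As finite algebras are continuous, Theorem~\ref{thm:nodp} shows that the DP is necessary in all three items.

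Every $L$-algebra is an $L$-Kleene algebra with $ab=0$ and $a^+=a$. So for a Heyting term $\alpha$, the equation $\alpha=1$ is a theorem iff $\alpha\in L$. Every $J$-algebra belongs to a deontic action algebra with one action, in which $\mathsf E$, $\perm$, and $\forb$ take the value $\top$. So a formula built from proposition symbols is a theorem iff it belongs to $J$. Both kinds of formula are tame. Hence decidability and the FMP pass back to $L$ and $J$. For the equational theory, only the first kind is needed.
\end{proof}

\subsection{Formulas that are not Tame}

The next result shows that deontic assumptions destroy decidability if their actions need not be flat, even when equality is not used. Equations other than $\alpha=0$ cannot be assumed freely either, as is familiar from Kleene algebra.

\begin{theorem}\label{thm:wild}
For all $L$, $J$, and norm laws, theoremhood is undecidable for formulas $\perm(\zeta)\land\forb(\zeta)\to\perm(\rho)$ with arbitrary actions $\zeta$ and $\rho$. It is also undecidable for clauses whose atoms are equations between positive actions.
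\end{theorem}

\begin{proof}
Let $\mathsf d$ be a new basic action, and put $\zeta=(\step(\bar{\mathsf d})\sqcap\mathsf d)\sqcup\err(\bar{\mathsf d})$ and $\rho=\run$. In a model of $\perm(\zeta)\land\forb(\zeta)$ we have $\zeta=0$, that is, $\step(\bar{\mathsf d})\le\bar{\mathsf d}$ and $\err(\bar{\mathsf d})=0$. If $T$ rejects, Lemma~\ref{lem:machine}(a) with $j=0$ gives $\run=0$, and so $\perm(\run)$. By Proposition~\ref{prop:clauses}, the formula is then a theorem. If $T$ accepts, it fails in the algebra of Lemma~\ref{lem:machine}(c), with $\mathsf d=\bar x$ and $P=F=\{0\}$. The same argument, with $\mathsf d=x$, applies to $\step(\mathsf d)\le\mathsf d\land\err(\mathsf d)=0\to\run=0$.
\end{proof}

\subsection{Adding a Unit}

The Kleene star is available inside sequences, since $\alpha^*\beta$ can be written as $\beta\sqcup\alpha^+\beta$. A constant for the unit adds more than this. It allows actions below the unit, which can carry information along a sequence and force choices even over intuitionistic logic.

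\begin{theorem}\label{thm:unit}
Let $L$ be intuitionistic logic. The equational theory of $L$-Kleene algebras with a constant $\skp$ satisfying $\skp\cdot a=a\cdot\skp=a$ is undecidable.
\end{theorem}

\begin{proof}
Take new basic actions $s,t_0,q_0,q_1$, and put $t=t_0\sqcap\skp$ and $q=q_0\sqcup q_1$. Define
\[
\hat a=a\sqcap sqt\sqcap(t1\hto qt)\quad(a\in\Delta),\qquad\psi_c=sq_c\sqcup sq^+q_c\quad(c\in\{0,1\}).
\]
Let $\hat\Omega_T$ be $\Omega_T(\psi_1,\psi_0)$ with each letter $a$ replaced by $\hat a$, and let $\hat\Delta$ be the join of the $\hat a$. We show that $\hat\Omega_T$ is valid if $T$ rejects, and invalid if $T$ accepts.

\medskip\noindent\emph{Rejecting machines.}
We have $t\hat a\le\hat a\sqcap t1\le qt$. So $y=sq^+t$ satisfies $\hat\Delta\le y$ and $y\hat\Delta\le y$. By K2 and K3, $\hat\Delta^+\le y\le sq^+=\psi_0\sqcup\psi_1$. Lemma~\ref{lem:machine}(b) now gives $\hat\Omega_T$.

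\medskip\noindent\emph{Accepting machines.}
Let $w=a_1\dots a_n$ be as in Lemma~\ref{lem:machine}(c). For $1\le i,j\le n$, put $\kappa(i,j)=1$ if $i\le j$ and $a_i\dots a_j\in\Pi$, and $\kappa(i,j)=0$ otherwise. On words over the symbols $\mathtt s,\mathtt q_0,\mathtt q_1$ and $\mathtt x_j,\mathtt t_j$, for $1\le j\le n$, consider the rewriting rules
\[
\mathtt x_j\longrightarrow\mathtt s\,\mathtt q_{\kappa(j,j)}\mathtt t_j,\qquad
\mathtt t_i\mathtt x_j\longrightarrow\mathtt q_{\kappa(i,j)}\mathtt t_i,\qquad
\mathtt t_i\longrightarrow\varepsilon .
\]
Let $\down Z$ be the set of words that rewrite to a member of $Z$ in zero or more steps. The sets $Z=\down Z$ are closed under arbitrary unions and intersections, and so form a Heyting algebra. With the product $\down(ZZ')$, the unit $\down\{\varepsilon\}$, and $Z^+$ the union of the powers of $Z$, they satisfy K1--K3. Interpret $s$, $q_c$, $t_0$, and $a\in\Delta$ by $\down\{\mathtt s\}$, $\down\{\mathtt q_c\}$, $\down\{\mathtt t_1,\dots,\mathtt t_n\}$, and $\down\{\mathtt x_j:a_j=a\}$. Then $t=t_0$.

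We first check that $\hat a=a$. The first rule gives $a\le sqt$. Since the symbols $\mathtt q_c$ are never removed, a word that rewrites to $\mathtt x_j$ consists of $\mathtt x_j$ surrounded by symbols $\mathtt t_i$. If it begins with $\mathtt x_j$, all its reducts begin with $\mathtt x_j$ or $\mathtt s$, so it is not in $t1$. Otherwise it rewrites to some $\mathtt t_i\mathtt x_j$, so it is in $qt$. Hence $a\sqcap t1\le qt$, and $\hat a=a$. It follows that $\mathtt x_1\dots\mathtt x_n$ belongs to the left-hand side of $\hat\Omega_T$.

By induction on the number of steps, every reduct of $\mathtt x_1\dots\mathtt x_n$ arises by replacing disjoint segments $\mathtt x_i\dots\mathtt x_j$ by
\begin{equation}\label{eq:wave}
\mathtt s\,\mathtt q_{\kappa(i,i)}\mathtt q_{\kappa(i,i+1)}\dots\mathtt q_{\kappa(i,j)},\quad\text{possibly followed by }\mathtt t_i .
\end{equation}
Number the symbols $\mathtt x_j$ and $\mathtt q_c$ of a reduct consecutively from $1$ to $n$. Rewriting preserves the number of these symbols, so a factor occupies the same positions after it has been rewritten. By~\eqref{eq:wave}, a factor of a reduct that belongs to $\psi_c$ occupies positions $k,\dots,l$ with $\kappa(k,l)=c$. Likewise, a factor that belongs to a letter $a$ occupies one position $k$, with $a_k=a$.

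If $\mathtt x_1\dots\mathtt x_n$ belonged to the right-hand side of $\hat\Omega_T$, some reduct would have a factor in $\err(\psi_1)$ or in $\step(\psi_1)\sqcap\psi_0$. In the first case, rewriting this factor into its constituents exhibits an error in $w$. In the second case, let it occupy positions $k,\dots,l$. Membership in $\step(\psi_1)$ gives $a_k\dots a_l\in\{\#\}\cup\Lambda\Pi\Lambda=\Pi$, so $\kappa(k,l)=1$, while membership in $\psi_0$ gives $\kappa(k,l)=0$. Both cases are impossible, so $\hat\Omega_T$ fails.
\end{proof}

\section{Final Remarks}\label{sec:final}

We determined which intermediate logics of actions retain decidability, completeness, and the finite model property when composition and iteration without a unit are added, both for equations and for tame deontic formulas. The two components of a deontic action algebra behave differently in this respect. The logic of formulas only needs to have decidability or the finite model property itself. The logic of actions must also have the disjunction property. In particular, intuitionistic actions with classical formulas, one of the combinations introduced in~\cite{ACCF}, give a decidable logic of tame norms with the finite model property.

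Several questions remain. Our decision procedure searches through large certificates, and we have not determined the exact complexity for intuitionistic actions. The encoding in Section~\ref{sec:negative} uses iteration, so the boundary may lie elsewhere for composition alone. Finally, Theorem~\ref{thm:unit} uses actions below the unit that are not tests. It would be interesting to know whether decidability returns when these actions are required to be tests, for instance by identifying them with the elements of the algebra of formulas.

\end{document}
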